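\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,dsfont}
\usepackage{algorithm,algorithmic,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\tg}{\tilde{\bm{g}}}
\newcommand{\tpsi}{\tilde{\psi}}
\newcommand{\vphi}{\varphi}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\Dth}{D_{\theta}}
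\newcommand{\Bth}{B_{\theta}}
\newcommand{\Lam}{\Lambda}
\newcommand{\pimin}{\pi_{\min}}
\newcommand{\Csep}{C_{\mathrm{sep}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{A Short Proof that Gradient EM Learns\\ Mixtures of Linear Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a Mixture-of-Experts (MoE) model means optimizing a nonconvex likelihood in which the gate and the experts interact. Candocia, Varma, and Davenport recently proved that over-parameterized gradient EM nevertheless learns a well-separated, Gaussian-gated mixture of linear experts, starting from random gates and least-squares experts. We give a much shorter proof of their theorem. The experts follow a nonexpansive linear recursion, up to a negligible error, so they keep their initial accuracy and drop out of the analysis. Each gate then performs gradient ascent on a function that is concave by Pr\'ekopa's theorem. One tangent-plane inequality for this function shows that the squared distance of the gates to the truth falls in proportion to the loss. The proof needs no log-Sobolev inequality, no Hessian estimate for the loss, and no quantitative control of the cluster weights. It also allows a step size independent of the target accuracy $\varepsilon$, which lowers the iteration count from order $\varepsilon^{-3}$ to order $\varepsilon^{-1}$.
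\end{abstract}

\section{Introduction}\label{sec:intro}

A mixture of experts (MoE) predicts by letting a \emph{gate} divide each input among several simple predictors, the \emph{experts} \citep{jacobs1991,jordan1994}. Both parts are learned together, typically by a gradient method or by expectation--maximization (EM). Such training is hard to analyze. Even without experts, the likelihood of a Gaussian mixture can have bad local maxima \citep{jin2016}, and in an MoE the errors of the experts also perturb the gate.

\citet{candocia2026} obtained a global guarantee for a basic model, in which the input comes from one of $m$ separated Gaussian clusters and the response is linear on each cluster. They show that, for balanced clusters, population gradient EM with about $m\log m$ fitted components reaches Kullback--Leibler (KL) loss $\varepsilon$ in polynomial time. Their proof, to our knowledge the only one so far, goes through a gradient-dominance inequality for gates and experts jointly. It combines a log-Sobolev inequality carrying gate--expert covariance terms, a family of Gaussian ratio integrals, bounds on the cluster weights, and a local smoothness estimate.

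In this paper we prove the same theorem (Theorem~\ref{thm:global}) by following the distance to the truth directly. Our contributions are these.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{A reduction that removes the experts.} Their error remains exponentially small throughout the run. The gates therefore move almost exactly as they would if the cluster labels were revealed and the responses discarded (Lemmas~\ref{lem:cross}--\ref{lem:compare}).
\item \textbf{A progress inequality from log-concavity.} In that idealized problem, a step of size $\eta$ lowers the squared gate error by about $2\eta$ times the loss, or more (Lemma~\ref{lem:gate}). A squared error cannot become negative, so the loss must become small.
\item \textbf{A wider range of parameters.} The step size need not shrink with $\varepsilon$. A separate short argument, not needed for the main theorem, removes the factor $\sqrt n$ from the separation condition, where $n$ is the fitted width (Proposition~\ref{prop:width}).
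\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Over-parameterized mixtures.}
\citet{xu2024} proved global convergence of gradient EM when many components are fitted to one Gaussian, using the sum of squared distances to the truth as a potential. \citet{zhou2025} treated separated Gaussian mixtures, with near-optimal weight updates. We use the potential of the first paper and the weight update of the second. For a variant with plain EM weight updates, \citet{zhang2026} showed that separation of order $\sqrt d$ is sufficient and nearly necessary when the dimension $d$ is very large.

\paragraph{Theory of mixtures of experts.}
The model, the algorithm and the theorem studied here are due to \citet{candocia2026}, who also survey earlier work on MoEs. We keep their strategy of treating clusters separately and two of their calculations, both reproved below: the analysis of the initialization (their Lemma~B.1) and the Stein form of the expert gradient (their Claim~A.2). They use the latter to obtain the sign of an inner product. We read it as a nonexpansive recursion.

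\paragraph{Log-concavity and EM.}
The concave function in our proof is the logarithm of the mixture gradient function of \citet{lindsay1983}, up to normalization. \citet{balanov2026} count the zeros of that gradient function to prove convergence of EM in one dimension. We use instead the theorem of \citet{prekopa1973}. Pairing it with the log-convexity of sums of exponentials is familiar from entropic optimal transport \citep{fathi2020}, and our inequality \eqref{eq:tangent} can also be derived from the transport inequality for strongly log-concave measures \citep{talagrand1996,otto2000}. Our comparisons with the loss are the classical EM bounds \citep{dempster1977,neal1998}.

\section{Learning a Mixture of Experts}\label{sec:model}

\subsection{Problem Statement}
A label $\ell\in[m]$ is drawn with probabilities $\pi^*_1,\dots,\pi^*_m$, the smallest being $\pimin>0$. We observe $\bz=(\bx,y)$, where
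\[
\bx=\bmu^*_\ell+\bZ,\qquad y=\bx^\top\btheta^*_\ell+\epsilon,\qquad (\bZ,\epsilon)\sim N(0,I_{d+1})\text{ independent of }\ell .
\]
The symbol $\E$ averages over $(\ell,\bZ,\epsilon)$. Thus $\ell$ is always random, and $j$ denotes a fixed cluster. Writing $\vphi(\,\cdot\,;\bv)$ for the density of $N(\bv,I)$ in any dimension, the true and fitted densities are
\[
p_*(\bz)=\sum_{j=1}^m\pi^*_j\,\vphi(\bx;\bmu^*_j)\,\vphi(y;\bx^\top\btheta^*_j),\qquad
p=\sum_{i=1}^n\pi_i\vphi_i,\qquad \vphi_i(\bz):=\vphi(\bx;\bmu_i)\,\vphi(y;\bx^\top\btheta_i).
\]
The parameters are a probability vector $\bpi$, the gates $\bmu=(\bmu_i)_i$ and the experts $\btheta=(\btheta_i)_i$. Stacked vectors carry the Euclidean norm. The group $S_j$ consists of those $i$ for which $\bmu^*_j$ is the true center nearest to $\bmu_i$, and
\[
U_\theta:=\sum_j\sum_{i\in S_j}\norm{\btheta_i-\btheta^*_j}^2,\qquad
U:=U_\theta+\sum_j\sum_{i\in S_j}\norm{\bmu_i-\bmu^*_j}^2 .
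\]

\subsection{EM Algorithm}
Let $\psi_i:=\pi_i\vphi_i/p$ be the posterior and $r_i:=y-\bx^\top\btheta_i$ the residual of component $i$. With the posterior held fixed, gradient EM takes one ascent step from $(\bmu,\btheta)$ on the quadratic
\[
Q(\bmu',\btheta'):=-\tfrac12\,\E\sum_i\psi_i\big(\norm{\bx-\bmu'_i}^2+(y-\bx^\top\btheta'_i)^2\big).
\]

\subsection{Loss}
The loss is $\cL(\bpi,\bmu,\btheta):=\KL(p_*\|p)$. Differentiation gives
\begin{equation}\label{eq:grad}
\nabla_{\bmu_i}\cL=\E[\psi_i(\bmu_i-\bx)],\qquad \nabla_{\btheta_i}\cL=-\E[\psi_ir_i\bx],\qquad \partial_{\pi_i}\cL=-\E[\vphi_i/p],
\end{equation}
so the ascent step on $Q$ is a descent step on $\cL$. The weights are \emph{$\varepsilon_\pi$-optimal} if their dual gap, the maximum of $\ip{\nabla_{\bpi}\cL,\bpi-\bw}$ over probability vectors $\bw$, is at most $\varepsilon_\pi$. By \eqref{eq:grad} this says
\begin{equation}\label{eq:gap}
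\E[\vphi_i/p]\le1+\varepsilon_\pi\qquad\text{for all }i .
\end{equation}
Since $\cL$ is convex in $\bpi$, it implies $\cL(\bw,\bmu,\btheta)\ge\cL(\bpi,\bmu,\btheta)-\varepsilon_\pi$ for every probability vector $\bw$.

\section{Results}\label{sec:results}

\subsection{Assumptions}
Let $\Delta:=\min_{j\ne j'}\norm{\bmu^*_j-\bmu^*_{j'}}$ and $\Dth:=\max_{j,j'}\norm{\btheta^*_j-\btheta^*_{j'}}$. Let $\Dmax$ bound both the pairwise distances and the norms of the true centers, as it does in the coordinates of \citet{candocia2026}, and put $\Lam:=d+\Dmax^2$. Fix a failure probability $\delta\in(0,1)$.

\begin{assumption}[Separation]\label{ass:sep}
We have $m\ge2$ and, with $\Csep$ a large enough universal constant,
\[
\Delta\ge\Csep\max\Big\{\sqrt{\log\big(dnm(1+\Dmax)(1+\Dth)/\pimin\big)},\ \sqrt{n(d+\log(n/\delta))}\Big\}.
\]
\end{assumption}

This assumption is in force throughout, as are the following conditions on the width, the target accuracy, the step size and the weight tolerance:
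\begin{equation}\label{eq:range}
n\ge\frac1{\pimin}\log\frac{2m}\delta,\qquad e^{-\Delta^2/1000}\le\varepsilon\le1,\qquad 0<\eta\le\frac1\Lam,\qquad \varepsilon_\pi\le\frac\varepsilon4 .
\end{equation}
The radii in the theorem are those of \citet{candocia2026}:
\[
\rho_0:=C_0\sqrt{d+\log(4n/\delta)},\qquad B^2:=4n\rho_0^2,\qquad
\Bth:=c_\theta\min\Big\{\frac\varepsilon B,\frac1{(1+\Dth)\Lam}\Big\}.
\]
Here $C_0\ge\sqrt3$ and $c_\theta\in(0,1]$ are any universal constants, fixed before $\Csep$. We also set
\[
T:=\frac{B^2}{\eta\varepsilon},\qquad \xi:=e^{-\Delta^2/400},\qquad b:=\min\Big\{\Bth,\frac{\varepsilon}{240\Lam B^2}\Big\}.
\]

\subsection{Initialization \& Algorithm}

\begin{algorithm}[ht]
\caption{Population gradient EM \citep{candocia2026}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Independently for each $i$, draw $J_i\sim\bpi^*$ and $\bmu^{(0)}_i\sim N(\bmu^*_{J_i},I_d)$. Put $\pi^{(0)}_i=1/n$.
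\STATE Put $\btheta^{(0)}_i=\argmin_{\bv}\E\big[\ind\{\norm{\bx-\bmu^{(0)}_i}\le R\}(y-\bx^\top\bv)^2\big]$, where $R:=\rho_0+2\sqrt d$.
\FOR{$t=0,1,2,\dots$}
\STATE Choose $\bpi^{(t+1)}$ that is $\varepsilon_\pi$-optimal at $(\bmu^{(t)},\btheta^{(t)})$ and does not raise the loss.
\STATE $(\bmu^{(t+1)},\btheta^{(t+1)})\gets(\bmu^{(t)},\btheta^{(t)})-\eta\nabla_{\bmu,\btheta}\cL(\bpi^{(t+1)},\bmu^{(t)},\btheta^{(t)})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~1 of Algorithm~\ref{alg:main} samples the gates from the law of $\bx$. The labels $J_i$ serve only in the analysis, where we measure the errors at all times by
\[
\bh_i:=\bmu_i-\bmu^*_{J_i},\qquad \bbeta_i:=\btheta_i-\btheta^*_{J_i}.
\]

\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-\delta$, every cluster occurs among $J_1,\dots,J_n$ and $\max_i\norm{\bh^{(0)}_i}\le\rho_0$. On this event, $\norm{\bbeta^{(0)}}\le b/2$.
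\end{lemma}

Everything after Lemma~\ref{lem:init} is deterministic and takes place on this event.

\subsection{Main Result}

\begin{theorem}[Convergence of gradient EM]\label{thm:global}
Under Assumption~\ref{ass:sep} and \eqref{eq:range}, the following holds with probability at least $1-\delta$. The losses $\cL^{(t)}:=\cL(\bpi^{(t)},\bmu^{(t)},\btheta^{(t)})$ of Algorithm~\ref{alg:main} are non-increasing, and
\[
\cL^{(t)}\le\varepsilon\qquad\text{for some }t\le T=\frac{B^2}{\eta\varepsilon}.
\]
Before the first such time, $U\le B^2/2$, $U_\theta\le\Bth^2$, and the groups $S_j$ are the initial ones.
\end{theorem}

This contains Theorems~4.1 and~B.1 of \citet{candocia2026}. Their accuracies $e^{-c\,dn}\le\varepsilon\le c\,\pimin$ satisfy \eqref{eq:range} because $\Delta^2\ge\Csep^2dn$, and their conditions on $n$ and $\varepsilon_\pi$ are stricter than ours. They require $\eta\le c\min\{1/A,\Bth^2/L_0\}$, with $A\ge\Lam$ and $L_0=\log n+2(d+1)$, which leads to $O(L_0B^4/\varepsilon^3)$ iterations. All these step sizes are allowed here. So is $\eta=1/\Lam$, which gives $T=\Lam B^2/\varepsilon$.

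The proof rests on five lemmas about a single gradient step, whose result we mark by a superscript $+$. They are proved in Appendix~\ref{sec:tech}. The first is the usual monotonicity of EM.

\begin{lemma}[Monotonicity]\label{lem:mono}
At every point, $\cL(\bpi,\bmu^+,\btheta^+)\le\cL(\bpi,\bmu,\btheta)$.
\end{lemma}

Call $(\bpi,\bmu,\btheta)$ \emph{regular} if
\[
\max_i\norm{\bh_i}\le\Delta/8,\qquad\norm{\bbeta}\le b,\qquad\text{and \eqref{eq:gap} holds.}
\]
The first condition gives $S_j=\{i:J_i=j\}$, and hence $U_\theta=\norm{\bbeta}^2$ and $U=\norm{\bh}^2+\norm{\bbeta}^2$. Let $\chi:=\sum_{i\notin S_\ell}\psi_i$ be the posterior mass that a sample sends to the wrong groups. Condition \eqref{eq:gap} bounds it directly, however small the individual weights may be.

\begin{lemma}[Cross-group mass]\label{lem:cross}
At a regular point, $\E\chi\le\xi^2$, and every group has positive total weight.
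\end{lemma}

Apart from a term proportional to $\chi$, the expert step multiplies $\bbeta$ by a matrix of norm at most one.

\begin{lemma}[Expert step]\label{lem:expert}
At a regular point, $\norm{\bbeta^+}\le\norm{\bbeta}+b/(2T)$.
\end{lemma}

The experts of a group thus stay nearly identical, so $y$ says almost nothing about which of them to use. This suggests the \emph{oracle} posterior, which sees $\ell$ and ignores $y$, and its gate gradient:
\[
\tpsi_i:=\ind\{i\in S_\ell\}\,\frac{\pi_i\vphi(\bx;\bmu_i)}{\sum_{k\in S_\ell}\pi_k\vphi(\bx;\bmu_k)},\qquad
\tg_i:=\E[\tpsi_i(\bmu_i-\bx)].
\]

\begin{lemma}[Oracle comparison]\label{lem:compare}
At a regular point, $\norm{\bh^+-(\bh-\eta\tg)}\le1/(8T)$.
\end{lemma}

The last lemma is the main one. The ratio of a Gaussian to a mixture of its translates is log-concave, and it stays so after Gaussian smoothing. The oracle step moves each gate up the logarithm of this smoothed ratio, and concavity turns that into progress toward the true center.

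\begin{lemma}[Gate step]\label{lem:gate}
At a regular point with loss $\cL$,
\[
\norm{\bh-\eta\tg}^2\le\norm{\bh}^2-2\eta(\cL-\varepsilon_\pi)+\eta\Lam b^2 .
\]
\end{lemma}

While the loss exceeds $\varepsilon$, Lemmas~\ref{lem:compare} and~\ref{lem:gate} lower $\norm{\bh}^2$ by at least $\eta\varepsilon$ per step. Since $\norm{\bh^{(0)}}^2\le B^2/4$, this cannot go on for $T$ steps. Appendix~\ref{sec:proofthm} gives the induction, and Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs. Numbers refer to lemmas of \citet{candocia2026}.}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Earlier proof & This proof\\
\midrule
Monotonicity & local Hessian bound (D.1) & Jensen's inequality\\
Cross-group mass & group weights, ratio integrals (C.1, C.2, D.2--D.4) & a Gaussian tail and \eqref{eq:gap}\\
Experts & drift charged to the loss decrease (B.2) & nonexpansive recursion\\
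Decoupling & polynomial envelopes, interference ratios (B.3) & a pointwise posterior bound\\
Progress & Stein, log-Sobolev, weight KL (B.4, C.3--C.5) & tangent plane, log-sum\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

Global convergence in this model comes from two separate facts: accurate experts stay accurate, and log-concavity draws the gates toward the true centers. The second fact holds gate by gate, which is why the separation need not grow polynomially with the width (Appendix~\ref{sec:extra}). It would be interesting to find a substitute for log-concavity when the experts of a group disagree, as they do after random initialization.

\paragraph{Limitations.} Like the original theorem, ours concerns population updates, identity covariances, near-optimal weight steps and warm-started experts. Our reduction depends on the warm start.

\appendix

\section{Constants and Preliminaries}\label{sec:prelim}

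\paragraph{Classical tools.} Besides the inequalities of Jensen and Cauchy--Schwarz, we use three facts.
\begin{itemize}[nosep,leftmargin=*]
\item If $F(\bu,\bv)$ is log-concave on $\R^d\times\R^d$ and integrable in $\bu$, then $\int F(\bu,\bv)\,d\bu$ is log-concave in $\bv$ \citep{prekopa1973}.
\item If $F\in C^1(\R)$ and $F,F'$ are bounded, then $\E[\epsilon F(\epsilon)]=\E F'(\epsilon)$ \citep{stein1981}.
\item For positive numbers, $(\sum_ia_i)\log(\sum_ia_i/\sum_ia'_i)\le\sum_ia_i\log(a_i/a'_i)$ (the log-sum inequality).
\end{itemize}

\paragraph{Gaussian moments.} Given $\ell$, the variable $\norm{\bx}^2$ has mean $d+\norm{\bmu^*_\ell}^2\le\Lam$ and variance $2d+4\norm{\bmu^*_\ell}^2\le2\Lam^2$. Hence $\E\norm{\bx}^4\le3\Lam^2$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E[Y\norm{\bx}^2]\le2\Lam\xi\qquad\text{whenever }0\le Y\le1\text{ and }\E Y\le\xi^2 .
\end{equation}
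A standard Gaussian $\bm G$ in $\R^k$ has $\E e^{\norm{\bm G}^2/3}=3^{k/2}\le e^k$, so
\begin{equation}\label{eq:tail}
\Pr\{\norm{\bm G}>r\}\le e^{k-r^2/3}.
\end{equation}

\paragraph{Consequences of separation.} Let $\cG$ be the event $\norm{(\bZ,\epsilon)}\le\Delta/8$, and let $K:=(1+\Dth)\Lam B^2/\pimin$. For large $\Csep$,
\begin{equation}\label{eq:sep}
\Delta\ge16\rho_0,\qquad \Pr(\cG^c)+2ne^{-7\Delta^2/32}\le\xi^2,\qquad 4K\xi\le\varepsilon b .
\end{equation}
The first two hold because $\Delta^2\ge\Csep^2(d+\log(n/\delta))$ and, by \eqref{eq:tail}, $\Pr(\cG^c)\le e^{d+1-\Delta^2/192}$. For the third, we have $b\ge c_\theta\varepsilon/(240K)$ and $\xi/\varepsilon^2\le e^{-\Delta^2/2000}$, so it suffices that $e^{\Delta^2/2000}\ge960K^2/c_\theta$. This holds because $\Lam\le d(1+\Dmax)^2$ and $\log B^2\le2\rho_0^2$ give $\log K=O(\Delta^2/\Csep^2)$. We also use freely that $\Delta\le\Dmax\le\sqrt\Lam$, that $\xi\le b\le1/(240\Lam)$, and that $T\ge B^2\ge12n$.

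\section{Initialization and Global Convergence}

\subsection{Initialization: proof of Lemma~\ref{lem:init}}

Some cluster is missed with probability at most $me^{-n\pimin}\le\delta/2$. By \eqref{eq:tail}, each $\norm{\bh^{(0)}_i}$ exceeds $\rho_0$ with probability at most $\delta/(4n)$. This proves the first claim.

Now fix $i$, and let $j:=J_i$, $W:=\ind\{\norm{\bx-\bmu^{(0)}_i}\le R\}$ and $M:=\E[W\bx\bx^\top]$. The normal equations of the least-squares problem read
\begin{equation}\label{eq:normal}
M\bbeta^{(0)}_i=\E\big[W\bx\bx^\top(\btheta^*_\ell-\btheta^*_j)\big].
\end{equation}
If $\ell\ne j$ and $W=1$, then $\norm{\bZ}\ge\Delta-R-\rho_0\ge\Delta-4\rho_0>\Delta/8$, so $\cG$ fails. By \eqref{eq:sep} and \eqref{eq:cs}, the right side of \eqref{eq:normal} has norm at most $2\Dth\Lam\xi$. If $\ell=j$ and $\norm{\bZ}^2\le4d$, then $W=1$. By the rotational symmetry of $\bZ$,
\[
M\succeq\pimin\,\E\big[\ind\{\norm{\bZ}^2\le4d\}\bZ\bZ^\top\big]
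\succeq\frac{\pimin}{d}\,\E\Big[\norm{\bZ}^2-\frac{\norm{\bZ}^4}{4d}\Big]I
=\pimin\Big(1-\frac{d+2}{4d}\Big)I\succeq\frac{\pimin}4I .
\]
Therefore $\norm{\bbeta^{(0)}}\le8\sqrt n\,\Dth\Lam\xi/\pimin\le K\xi\le b/2$. \qed

\subsection{Global convergence: proof of Theorem~\ref{thm:global}}\label{sec:proofthm}

The weight step does not raise the loss, and by Lemma~\ref{lem:mono} neither does the gradient step. We show by induction that every integer $t\le T$ with $\cL^{(t)}>\varepsilon$ satisfies
\begin{equation}\label{eq:induction}
\norm{\bh^{(t)}}^2\le\frac{B^2}4-t\eta\varepsilon,\qquad \norm{\bbeta^{(t)}}\le\frac b2\Big(1+\frac tT\Big).
\end{equation}
The case $t=0$ is Lemma~\ref{lem:init}. Suppose that $t+1\le T$ and $\cL^{(t+1)}>\varepsilon$, so that \eqref{eq:induction} holds at time $t$. Assumption~\ref{ass:sep} gives $B/2\le\Delta/8$, so the point $(\bpi^{(t+1)},\bmu^{(t)},\btheta^{(t)})$ is regular. Its loss is at least $\cL^{(t+1)}>\varepsilon$. Lemma~\ref{lem:expert} gives the bound on $\bbeta^{(t+1)}$. Since $\varepsilon_\pi$ and $\Lam b^2$ are at most $\varepsilon/4$, Lemma~\ref{lem:gate} gives
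\[
\norm{\bh^{(t)}-\eta\tg}^2\le\norm{\bh^{(t)}}^2-\tfrac54\eta\varepsilon\le B^2/4 .
\]
By Lemma~\ref{lem:compare}, $\norm{\bh^{(t+1)}}^2$ exceeds the left side by at most $\frac1{8T}(B+\frac1{8T})\le\frac B{4T}\le\frac14\eta\varepsilon$. This completes the induction.

At $t=\lfloor T\rfloor\ge T/2$ the first bound in \eqref{eq:induction} would be negative. Hence $\cL^{(\lfloor T\rfloor)}\le\varepsilon$. Before the target is reached, \eqref{eq:induction} gives $\max_i\norm{\bh_i}\le\Delta/8$, so the groups are the initial ones. It then gives $U_\theta\le b^2\le\Bth^2$ and $U\le B^2/4+b^2\le B^2/2$. \qed

\section{Technical Lemmas}\label{sec:tech}

\subsection{Monotonicity: proof of Lemma~\ref{lem:mono}}

Let $\bm g:=\nabla_{\bmu,\btheta}\cL$. The quadratic $-Q$ has gradient $\bm g$ at $(\bmu,\btheta)$. Its Hessian is block diagonal, with blocks $\E[\psi_i]I$ and $\E[\psi_i\bx\bx^\top]$, all at most $\Lam I$. By Jensen's inequality, the change in the loss is
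\[
-\E\log\sum_i\psi_i\frac{\vphi_i^+}{\vphi_i}\le-\E\sum_i\psi_i\log\frac{\vphi_i^+}{\vphi_i}
=Q(\bmu,\btheta)-Q(\bmu^+,\btheta^+)\le-\eta\Big(1-\frac{\eta\Lam}2\Big)\norm{\bm g}^2,
\]
which is nonpositive. \qed

\subsection{Cross-group mass: proof of Lemma~\ref{lem:cross}}

Suppose that $\cG$ holds, and take any $k\in S_\ell$. Then $\norm{\bx-\bmu_k}\le\Delta/4$ and $|r_k|\le|\epsilon|+\norm{\bx}b\le\Delta/8+2\sqrt\Lam\,b\le\Delta/4$. For $i\notin S_\ell$ we have $\norm{\bx-\bmu_i}\ge3\Delta/4$, and so $\vphi_i\le e^{-7\Delta^2/32}\vphi_k$. Summing against the weights $\pi_i$ shows that, on $\cG$,
\[
\chi\le e^{-7\Delta^2/32}\sum_{k=1}^n\frac{\vphi_k}p .
\]
By \eqref{eq:gap} and \eqref{eq:sep}, $\E\chi\le\Pr(\cG^c)+2ne^{-7\Delta^2/32}\le\xi^2$. If a group $S_j$ had weight zero, then $\chi=1$ whenever $\ell=j$. This would give $\E\chi\ge\pimin$, whereas $\xi^2<\pimin$ by \eqref{eq:sep}. \qed

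\subsection{The expert step: proof of Lemma~\ref{lem:expert}}

Let $\bar r:=\sum_k\psi_kr_k$. Then $\partial_y\psi_i=\psi_i(\bar r-r_i)$, which is bounded for fixed $\bx$. Stein's identity in $\epsilon$, with $(\ell,\bx)$ fixed, gives $\E[\psi_i\epsilon\bx]=\E[\psi_i(\bar r-r_i)\bx]$. By \eqref{eq:grad}, this says $\nabla_{\btheta_i}\cL=\E[(\epsilon-\bar r)\psi_i\bx]$. Stack the vectors $\psi_i\bx$ into $\bX\in\R^{nd}$, so that $\norm{\bX}\le\norm{\bx}$. Then
\[
\epsilon-\bar r=\sum_k\psi_k\,\bx^\top(\btheta_k-\btheta^*_\ell)=\bX^\top\bbeta+\zeta,\qquad
\zeta:=\sum_{k\notin S_\ell}\psi_k\,\bx^\top(\btheta^*_{J_k}-\btheta^*_\ell),
\]
and consequently
\[
\bbeta^+=\big(I-\eta\,\E[\bX\bX^\top]\big)\bbeta-\eta\,\E[\zeta\bX].
\]
The matrix in parentheses has norm at most one, because $0\preceq\E[\bX\bX^\top]\preceq\Lam I$. Also $|\zeta|\le\Dth\norm{\bx}\chi$. By Lemma~\ref{lem:cross}, \eqref{eq:cs} and \eqref{eq:sep}, the last term has norm at most $2\eta\Dth\Lam\xi\le\eta\varepsilon b/(2B^2)=b/(2T)$. \qed

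\subsection{Oracle comparison: proof of Lemma~\ref{lem:compare}}

For $k\in S_\ell$ we have $r_k=\epsilon-\bx^\top\bbeta_k$, so $\frac12|r_k^2-\epsilon^2|\le V:=|\epsilon|\,\norm{\bx}b+\frac12\norm{\bx}^2b^2$. Thus, for $i\in S_\ell$,
\[
\psi_i=(1-\chi)\frac{\tpsi_ie^{-r_i^2/2}}{\sum_k\tpsi_ke^{-r_k^2/2}}\ge(1-\chi)e^{-2V}\tpsi_i\ge(1-\chi-2V)\tpsi_i .
\]
Both posteriors are probability vectors, and $\tpsi$ vanishes outside $S_\ell$. Hence $\norm{\psi-\tpsi}_1=2\sum_i(\tpsi_i-\psi_i)_+\le2\chi+4V$. In $L^2$, $\chi$ has norm at most $\xi\le b$ by Lemma~\ref{lem:cross}, and $V$ has norm at most $\sqrt\Lam\,b+\Lam b^2\le2\sqrt\Lam\,b$. Therefore
\begin{equation}\label{eq:tv}
\big(\E\norm{\psi-\tpsi}_1^2\big)^{1/2}\le10\sqrt\Lam\,b .
\end{equation}
Moreover $\max_i\norm{\bmu_i-\bx}\le2\sqrt\Lam+\norm{\bx}$, which has $L^2$ norm at most $3\sqrt\Lam$. By \eqref{eq:grad} and Cauchy--Schwarz, $\norm{\nabla_{\bmu}\cL-\tg}\le30\Lam b\le\varepsilon/(8B^2)$. Multiplying by $\eta$ finishes the proof. \qed

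\subsection{The gate step: proof of Lemma~\ref{lem:gate}}\label{sec:gate}

A component with $\pi_i=0$ has $\tpsi_i=0$ and $\tg_i=0$, and we omit it from the sums below. Let $w_i:=\E\tpsi_i$. Then $\sum_{i\in S_j}w_i=\pi^*_j$, so $\bw$ is a probability vector.

\emph{One gate.} For each cluster $j$ define
\begin{gather*}
f_j(\bu):=\frac{\pi^*_j\,\vphi(\bu;0)}{\sum_{k\in S_j}\pi_k\vphi(\bu;\bh_k)}
=\frac{\pi^*_j}{\sum_{k\in S_j}\pi_ke^{\ip{\bh_k,\bu}-\norm{\bh_k}^2/2}},\\
\Phi_j(\bv):=\log\int f_j(\bu)\vphi(\bu;\bv)\,d\bu,\qquad \Gamma_j:=\E\log f_j(\bZ).
\end{gather*}
Since $|\log f_j|$ grows at most linearly, $\Gamma_j$ is finite and $\Phi_j$ is smooth. A log-sum-exp of affine functions is convex, so $f_j$ is log-concave. By Pr\'ekopa's theorem, $\Phi_j$ is concave. Jensen's inequality bounds it from below:
\begin{equation}\label{eq:lower}
\Phi_j(\bv)=\log\E\big[f_j(\bZ)e^{\ip{\bv,\bZ}-\norm{\bv}^2/2}\big]\ge\Gamma_j-\tfrac12\norm{\bv}^2 .
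\end{equation}
Let $i\in S_j$ and $\bs:=\nabla\Phi_j(\bh_i)$. When $\ell=j$ and $\bZ=\bu$, we have $\pi^*_j\vphi(\bu;0)\tpsi_i=\pi_if_j(\bu)\vphi(\bu;\bh_i)$. Integrating this against $1$ and against $\bh_i-\bu$ gives
\[
w_i=\pi_ie^{\Phi_j(\bh_i)},\qquad \tg_i=-w_i\bs .
\]
At the point $-\bs$, compare \eqref{eq:lower} with the tangent plane of $\Phi_j$ at $\bh_i$:
\begin{equation}\label{eq:tangent}
\Gamma_j-\tfrac12\norm{\bs}^2\le\Phi_j(-\bs)\le\log\frac{w_i}{\pi_i}-\ip{\bs,\bs+\bh_i}.
\end{equation}
That is, $\ip{\bs,\bh_i}+\frac12\norm{\bs}^2\le\log(w_i/\pi_i)-\Gamma_j$. Expanding $\norm{\bh_i+\eta w_i\bs}^2$ and using $\eta w_i\le1$, we obtain
\begin{equation}\label{eq:onegate}
\norm{\bh_i-\eta\tg_i}^2\le\norm{\bh_i}^2-2\eta\,w_i\Big(\Gamma_{J_i}-\log\frac{w_i}{\pi_i}\Big).
\end{equation}

\emph{Comparison with the loss.} For $i\in S_j$ let $a_i(\bz):=\pi_if_j(\bx-\bmu^*_j)\,\vphi(\bx;\bmu_i)\,\vphi(y;\bx^\top\btheta^*_j)$. This is the part of $p_*$ that the oracle assigns to $i$: we have $\sum_ia_i=p_*$ and $\int a_iF=\E[\tpsi_iF(\bz)]$ for integrable $F$. By the log-sum inequality,
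\begin{align*}
\cL(\bw,\bmu,\btheta)\le\sum_i\int a_i\log\frac{a_i}{w_i\vphi_i}
&=\E\sum_i\tpsi_i\Big(\log f_\ell(\bZ)-\log\frac{w_i}{\pi_i}+\frac{r_i^2-\epsilon^2}2\Big)\\
&=\sum_iw_i\Big(\Gamma_{J_i}-\log\frac{w_i}{\pi_i}\Big)+\frac12\,\E\sum_i\tpsi_i(\bx^\top\bbeta_i)^2 .
\end{align*}
In the last line we used $\E\log f_\ell(\bZ)=\sum_j\pi^*_j\Gamma_j=\sum_iw_i\Gamma_{J_i}$. We also used that $r_i=\epsilon-\bx^\top\bbeta_i$ for $i\in S_\ell$, with $\epsilon$ independent of $(\tpsi_i,\bx)$. The final term is at most $\Lam b^2/2$, and $\cL(\bw,\bmu,\btheta)\ge\cL-\varepsilon_\pi$ because $\bpi$ is $\varepsilon_\pi$-optimal. Summing \eqref{eq:onegate} over $i$ now proves the lemma. \qed

\medskip
The proof of Theorem~\ref{thm:global} is complete.

\section{Additional Results}\label{sec:extra}

\citet{candocia2026} suspected that the growth of the separation with the width comes only from their use of the potential $U$. Because \eqref{eq:onegate} controls each gate separately, we can confirm this up to a logarithm.

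\begin{proposition}\label{prop:width}
If $\varepsilon_\pi\le\varepsilon/(100B^2)$, then Theorem~\ref{thm:global} remains true with $\sqrt{d+\log(n/\delta)}$ in place of $\sqrt{n(d+\log(n/\delta))}$ in Assumption~\ref{ass:sep}.
\end{proposition}

\begin{proof}
The derivation of \eqref{eq:sep} uses only the weaker assumption. The factor $\sqrt n$ entered only in Appendix~\ref{sec:proofthm}, to ensure $\max_i\norm{\bh_i}\le\Delta/8$. Since $2\rho_0\le\Delta/8$, it suffices to add the bound $\max_i\norm{\bh^{(t)}_i}^2\le\rho_0^2(1+3t/T)$ to \eqref{eq:induction}. This bound holds at $t=0$.

Consider a regular point with $\max_k\norm{\bh_k}\le2\rho_0$. Gates of weight zero do not move, so let $i\in S_j$ have $\pi_i>0$. Put $\hat\pi_j:=\sum_{k\in S_j}\pi_k$ and $u_i:=\pi_i\pi^*_j/\hat\pi_j$. Since $\E[1/f_j(\bZ)]=\hat\pi_j/\pi^*_j$, Jensen's inequality gives $\Gamma_j\ge\log(\pi^*_j/\hat\pi_j)$. So \eqref{eq:onegate} yields
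\[
\norm{\bh_i-\eta\tg_i}^2\le\norm{\bh_i}^2+2\eta\,w_i\log(w_i/u_i).
\]
We bound the difference and the ratio of $w_i$ and $u_i$. By \eqref{eq:gap}, $\E\psi_k\le(1+\varepsilon_\pi)\pi_k$ for all $k$, so $\norm{\E\psi-\bpi}_1\le2\varepsilon_\pi$. Also $|u_i-\pi_i|\le|\pi^*_j-\hat\pi_j|\le\norm{\bw-\bpi}_1$. With \eqref{eq:tv}, these give
\[
|w_i-u_i|\le2\norm{\bw-\bpi}_1\le4\varepsilon_\pi+20\sqrt\Lam\,b\le\frac{\varepsilon}{8B^2}.
\]
By convexity of the reciprocal,
\[
\frac{w_i}{u_i}=\frac{\hat\pi_j}{\pi^*_j}\,\E f_j(\bZ+\bh_i)
\le\sum_{k\in S_j}\frac{\pi_k}{\hat\pi_j}\,e^{\norm{\bh_k}^2-\ip{\bh_k,\bh_i}}\le e^{8\rho_0^2}.
\]
For $w\ge u$ one has $w\log(w/u)\le(w-u)(1+\log(w/u))$, and for $w<u$ the left side is negative. Hence $\norm{\bh_i-\eta\tg_i}^2\le\norm{\bh_i}^2+9\rho_0^2/(4T)\le9\rho_0^2$. By Lemma~\ref{lem:compare}, passing to $\norm{\bh_i^+}^2$ adds at most $7\rho_0/(8T)\le3\rho_0^2/(4T)$. The total increase is at most $3\rho_0^2/T$, as required.
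\end{proof}

\end{document}
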